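# How Often Does a Random Search Jump? Continuity and Edge Coverage in Random Search Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search neural networks (RSNNs) present a graph to a sequence model as a collection of random depth-first orderings. Depth-first search (DFS) was chosen because it tends to keep consecutive vertices adjacent. We ask how well it does so. On every connected graph with $n$ vertices, average degree $d$ and degree variance $\sigma^2$, we prove that a random DFS makes $O(n\sqrt{d+\sigma^2}/d)$ non-adjacent jumps in expectation. In particular, a random DFS tree of any connected $d$-regular graph has $O(n/\sqrt d)$ leaves, with no assumption on expansion, girth or size. The exponent is sharp: there are Hamiltonian $d$-regular graphs on which the search makes $\Omega(n/\sqrt{d\log d})$ jumps. We further show that, on nearly regular graphs of large degree, almost every edge is traversed with probability $(2+o(1))/d$. This halves the number of searches previously guaranteed to cover a fixed fraction of the edges, and no independent sampler of spanning trees does asymptotically better.

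## 1 Introduction

Random walk neural networks read a graph through sequences in which each vertex is adjacent to the next [3]. Ito, Koutra and Wiens [1] replace the walks by random depth-first searches, which list every vertex exactly once. The price is that a search must sometimes backtrack, so its sequence jumps between non-adjacent vertices. Their model flags these discontinuities with a positional encoding, and they prefer DFS to breadth-first search because it should produce fewer of them. They do not estimate how many it produces.

The depth-first rule alone gives little protection. On the complete tripartite graph $K_{t,t,t}$, a DFS may alternate between two parts until both are exhausted, and then jump $t-1=n/3-1$ times. Randomness prevents this on such a symmetric graph, but a general regular graph is harder. The search may exhaust one region before entering another, so the unvisited vertices need not resemble a random subset. The estimate used in [1], that a step takes any given available edge with probability at least $1/d_{\max}$, bounds the fraction of jumps on a regular graph only by about $1/e$.

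We show that this fraction tends to zero as the degree grows, uniformly over all regular graphs, and we determine the exponent. Our contributions are as follows.

- **Continuity of Random Searches.** We bound the expected number of jumps on every connected graph using only the mean and variance of its degrees. On regular graphs the bound is $O(n/\sqrt d)$.
- **Sharpness of the Exponent.** We construct regular graphs on which some DFS never jumps, while a random DFS jumps $\Omega(n/\sqrt{d\log d})$ times.
- **Optimal Coverage at High Degree.** We show that a random DFS samples the edges of a nearly regular graph almost uniformly. This gives the exact asymptotic coverage rate in the dense regime, which [1] studies experimentally.

## 2 Background and Preliminaries

We first fix the search procedure and then recall how its jumps enter an RSNN.

### 2.1 Notation and Random Searches on Graphs

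Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices and degrees $d_v$. Put
$$d=\frac1n\sum_v d_v,\qquad \sigma^2=\frac1n\sum_v(d_v-d)^2,\qquad \rho=\frac{\sqrt{d+\sigma^2}}{d}.$$
For a regular graph, $\rho=1/\sqrt d$. All implicit constants are absolute.

A *random DFS* starts at a root and scans each neighbor list in an independent uniformly random order. Write $v_1,\dots,v_n$ for the vertices in order of first visit. Let $F(u)$ be the set of neighbors of $u$ that come later in this order, and call $k_u=|F(u)|$ the *forward degree* of $u$. A *jump* is a non-adjacent pair $(v_i,v_{i+1})$, and $J$ is the number of jumps. A jump occurs exactly when $i<n$ and $k_{v_i}=0$, so the DFS tree has $J+1$ childless vertices, which we call leaves.

Our upper bounds hold for a larger class of processes. In a *greedy search*, $v_{i+1}$ is a uniformly random unvisited neighbor of $v_i$ whenever one exists. Otherwise it is an unvisited vertex chosen by any rule that depends on the history and on fresh randomness. The root is arbitrary. Random DFS is the greedy search whose rule is to backtrack.

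### 2.2 Random Search Neural Networks

An RSNN draws $m$ independent searches, runs a sequence model along each, and pools the outputs at each vertex [1]. Each position also carries its adjacencies to the preceding positions within a window of size $s$, an encoding taken from CRaWl [3]. In a random walk every window is connected. In a search, a window is a path unless it contains a jump.

The random DFS defined above is the one analyzed in Appendix A.2 of [1]. It differs from the uniform distribution on DFS orderings. It also differs from Algorithm 2 of [1], which marks vertices when they are pushed onto the stack. This last difference matters: on $K_{d,d}$ with $d\ge2$, random DFS never jumps, whereas Algorithm 2 jumps $n-4$ times and breadth-first search jumps $n-3$ times.

## 3 Continuity of Random Searches

In this section we bound the number of jumps from above and below. All proofs are in Appendix A.

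### 3.1 The Role of Degree

**Theorem 3.1 (Random Searches Rarely Jump).** *Every greedy search on a connected graph satisfies*
$$\mathbb E J=O(n\rho)=O\Big(\frac n{\sqrt d}+\frac{n\sigma}{d}\Big).$$
*In particular, a random DFS tree of a connected $d$-regular graph has $O(n/\sqrt d)$ leaves in expectation.*

Each jump lies in fewer than $s$ windows. Hence all but an expected $O(sn\rho)$ windows of a search are paths in $G$. When $s\rho$ is small, a search retains the local connectivity of a walk almost everywhere while visiting every vertex.

The term $n\sigma/d$ cannot be improved. Every ordering of $K_{a,b}$ has at least $b-a-1$ jumps, and $n\rho=\Theta(b-a)$ when $\sqrt a\le b-a\le a$.

*Insights of the analysis.* We give each vertex a weight $w_v$ that decays as the search passes up chances to visit it. Counting each unvisited neighbor $v$ of $u$ with multiplicity $1/w_v$ gives a martingale, which stays near $d$. By the inequality of arithmetic and harmonic means, the vertex following $u$ then has expected weight at least about $k_u/d$.

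The forward degrees sum to exactly $nd/2$, so the vertices reached along edges have total weight at least about $n/2$. A second martingale shows that $n/2$ is all the weight available, and that each vertex reached by a jump reduces it. The main work is to show that the slack in this comparison is $O(n\rho^2)$. For this we run the comparison a second time with the exponent $3/2$, which yields an inequality that absorbs its own error terms.

### 3.2 From Upper to Lower Bounds

Every $d$-regular graph can be partitioned into $O(n/d)$ paths [6], and one might expect random DFS to come close to this. It does not.

**Theorem 3.2 (The Exponent One Half Is Sharp).** *For all sufficiently large $d$ and every multiple $n$ of $2d$, there is a Hamiltonian $d$-regular graph on $n$ vertices on which random DFS satisfies*
$$\mathbb EJ=\Omega\Big(\frac n{\sqrt{d\log d}}\Big).$$

A Hamiltonian path is a DFS ordering, so these graphs admit searches with no jumps. They are built from nearly bipartite blocks. The search occasionally steps within a side, and these steps create a random imbalance between the sides that is never repaired. The surplus vertices become leaves.

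## 4 From Continuity to Coverage

The same estimates describe the search throughout its run. In a uniformly random ordering of a regular graph, each forward degree is uniform on $\{0,\dots,d\}$. A random search has asymptotically the same profile. Let $p_e$ be the probability that the endpoints of the edge $e$ are consecutive in the search.

**Theorem 4.1 (Forward Degrees and Edge Probabilities).** *Every greedy search can be coupled with independent uniform variables $\xi_u\in[0,1]$ so that*
$$\mathbb E\sum_u|k_u-d\xi_u|=O(nd\rho).$$
*Moreover,*
$$\sum_{e\in E}\Big|p_e-\frac2d\Big|=O(n\sqrt\rho).$$

**Corollary 4.2 (Asymptotically Optimal Coverage).** *Let $d\ge2$. The expected fraction of edges traversed by none of $m$ independent random searches is*
$$(1-2/d)^m+O(m\sqrt\rho/d).$$
*For $m$ independent samples from any distribution on spanning trees, the expected fraction of uncovered edges is at least $(1-2/d)^m$.*

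Thus, for fixed $\delta$ and $\rho\to0$, about $\frac d2\ln\frac1\delta$ searches cover all but a $\delta+o(1)$ fraction of the edges. The inclusion bound $1/d_{\max}$ of [1] guarantees this with about $d_{\max}\ln\frac1\delta$ searches. Our count uses only edges between consecutive positions, which the sequence model sees with any window size.

## 5 Discussion and Conclusion

The worst-case expected fraction of jumps made by random DFS on $d$-regular graphs is $d^{-1/2+o(1)}$. On nearly regular graphs of large degree, the same search covers edges as efficiently as any independent spanning tree sampler. These results support the choice of DFS in [1] and apply beyond the bounded-degree setting of its coverage theory.

The closest analyses of DFS that we know concern random graphs [7, 8], where edges can be revealed as the search proceeds. We know of no earlier $o(n)$ bound on the number of leaves valid for all regular graphs of growing degree. Feige, Ravi and Singh [4] proved that $O(n/\sqrt d)$ paths suffice to partition a regular graph. Christoph et al. improved this to $O(n\log d/d)$ algorithmically [5] and to $O(n/d)$ existentially [6]. Our results do not improve these existence bounds. They show that a plain random DFS attains the bound of [4] and cannot attain the later ones.

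Bennett and Bohman [9] obtain the exponent $1/2$ as an upper bound for random greedy matching when the degree is large relative to $\log n$. That process samples from the whole remaining graph, whereas a search moves locally. Uniform spanning trees behave differently: on regular graphs of growing degree, a fraction $1/e+o(1)$ of their vertices are leaves [10]. Tree covers have also been proposed to reduce the distortion of distances in sequences [2]. Our exponential thresholds follow Sellke's construction for epidemics [11].

Some limitations remain. On regular graphs our bounds differ by a factor $\sqrt{\log d}$, and we have not closed this gap. The constants are not optimized, and the results say nothing useful at the small degrees of molecular graphs. They concern the sampler, and we make no claim about predictive accuracy.

## References

[1] M. Ito, D. Koutra, J. Wiens. Random search neural networks for efficient and expressive graph learning. NeurIPS 2025. arXiv:2510.22520.

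[2] M. Ito, D. Koutra, J. Wiens. Canonical tree cover neural networks for expressive and invariant graph learning. ICLR 2026.

[3] J. Tönshoff, M. Ritzert, H. Wolf, M. Grohe. Walking out of the Weisfeiler Leman hierarchy: graph learning beyond message passing. TMLR, 2023.

[4] U. Feige, R. Ravi, M. Singh. Short tours through large linear forests. IPCO 2014.

[5] M. Christoph, N. Draganić, A. Girão, E. Hurley, L. Michel, A. Müyesser. Cycle-factors of regular graphs via entropy. arXiv:2507.19417.

[6] M. Christoph, N. Draganić, A. Girão, E. Hurley, L. Michel, A. Müyesser. New bounds for linear arboricity and related problems. arXiv:2507.20500.

[7] N. Enriquez, G. Faraud, L. Ménard. Limiting shape of the depth first search tree in an Erdős–Rényi graph. Random Structures & Algorithms, 2020.

[8] N. Enriquez, G. Faraud, L. Ménard, N. Noiry. Depth first exploration of a configuration model. Electronic Journal of Probability, 2022.

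[9] P. Bennett, T. Bohman. A natural barrier in random greedy hypergraph matching. Combinatorics, Probability and Computing, 2019.

[10] A. Nachmias, Y. Peres. The local limit of uniform spanning trees. Probability Theory and Related Fields, 2022.

[11] T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. Journal of Applied Probability, 1983.

## A Mathematical Proofs

### A.1 Clocks and Martingales

**The search in continuous time.** Give each vertex an independent threshold $\theta_v\sim\mathrm{Exp}(1)$ and a clock with $h_v(0)=0$. While $u$ is the most recently visited vertex, the clocks of its unvisited neighbors run at unit speed and all others are stopped. When $h_v$ reaches $\theta_v$, the vertex $v$ *rings* and is visited. Jumps take no time.

Let $\mathcal F_t$ be the history up to time $t$, and let $\tau_u$ be the time at which $u$ is visited. Given the history, the residuals $\theta_v-h_v$ of vertices that have not rung are independent $\mathrm{Exp}(1)$ variables. So if $k_u\ge1$, the next vertex is uniform in $F(u)$ and independent of the waiting time, which is exponential with rate $k_u$. This reproduces the greedy search.

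**Weights.** Let $c\in(0,1]$ be a small absolute constant, fixed in A.2. Theorems 3.1 and 4.1 are trivial when $\rho\ge c$, so assume $\rho<c$. Set
$$Z=c/\rho>1,\qquad \Lambda=d\rho^2=1+\sigma^2/d.$$
Then $Z^2\le c^2d$ and $d/Z^2=\Lambda/c^2$.

Put $w_v(t)=\max\{e^{-h_v(t)},1/Z\}$. Let $r_v(t)=1$ if $v$ has rung by time $t$ and $\theta_v<\log Z$, and let $r_v(t)=0$ otherwise. For every real $b$,
$$N_v^b(t)=w_v(t)^b\,(1+b\,r_v(t))$$
is a bounded martingale starting at $1$. Indeed, while the clock of $v$ runs below $\log Z$, its drift is $-bw_v^b$ and it jumps by $bw_v^b$ at rate one. At all other times it is constant. The case $b=-1$ satisfies
$$N_v^{-1}(t)=Z\Pr(\theta_v\ge\log Z\mid\mathcal F_t).\tag{1}$$
Define the martingales
$$M_u(t)=\sum_{v\sim u}N_v^{-1}(t),\qquad \eta_u(t)=M_u(t)/d-1.$$
The initial values $\eta_u^0=d_u/d-1$ sum to zero, and $d\sum_u(\eta_u^0)^2=n\sigma^2/d$.

**Values at visits.** Without a time argument, $w_u,r_u,M_u,\eta_u$ are evaluated at $\tau_u$. Call $u$ *exceptional* if $r_u=0$. Every vertex reached by a jump is exceptional.

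For $v\in F(u)$, write $w_{uv}=w_v(\tau_u)$. Such a vertex has not rung by time $\tau_u$, since a vertex that rings is the first one visited at that instant. For $\gamma\in\{1,3/2\}$, put
$$A_u=\sum_{v\in F(u)}\frac1{w_{uv}},\qquad R_u=M_u-A_u\ge0,\qquad B_u^\gamma=\sum_{v\in F(u)}w_{uv}^{\gamma-1}.$$
Then $B_u^\gamma\le B_u^1=k_u\le A_u\le M_u$.

**Lemma A.1 (Identities).** *For all $u,v\in V$ and real $b$,*
$$\mathbb E[w_u^b(1+br_u)]=1,\qquad \mathbb E[w_u^b(1+br_u)\eta_u]=\eta_u^0,\tag{2}$$
$$\mathbb E\sum_u\big[k_uw_u^{1/2}(1+r_u/2)+B_u^{3/2}\big]=nd,\tag{3}$$
$$\mathbb E[w_v^{1/2}(1+r_v/2)\eta_v^2]=(\eta_v^0)^2+\frac1{d^2}\,\mathbb E\sum_{u:\,v\in F(u)}r_uw_u^{-2}w_{uv}^{1/2}.\tag{4}$$

*Proof.* The martingales have finite variation, and almost surely no two vertices ring together. Hence $N_u^b\eta_u$ is a martingale, and optional stopping at $\tau_u$ gives (2).

For (3), stop $N_u^{1/2}+N_v^{1/2}$ at $\tau_u\wedge\tau_v$ and sum over the $nd/2$ edges $uv$.

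For (4), the process
$$N_v^{1/2}(t)\eta_v(t)^2-\sum_{t'\le t}N_v^{1/2}(t')\,(\Delta\eta_v(t'))^2$$
is a martingale. When a neighbor $u$ rings, $\eta_v$ jumps by $-r_u/(dw_u)$. Stop at $\tau_v$. ∎

Taking $b=-1/2$ in (2) and using $1-r_u/2\ge1/2$ gives
$$\mathbb E\,w_u^{-1/2}\le2,\qquad \mathbb E[M_uw_u^{-1/2}]\le2d_u.\tag{5}$$

**Lemma A.2 (Fluctuations).** *Let $\psi(z)=\min\{z^2,z^4\}$. Then $d\,\mathbb E\sum_uw_u^{-1/2}\psi(\eta_u)=O(n\Lambda)$, uniformly in $c$.*

*Proof.* Write $\eta_u=\eta_u^0+\eta_u'$, so that $\psi(\eta_u)\le16(\eta_u^0)^2+16\psi(\eta_u')$. By (5), the first term contributes $O(n\sigma^2/d)$.

By (1), $\eta_u'=\mathbb E[Y_u\mid\mathcal F_{\tau_u}]$, where
$$Y_u=\frac{Z\cdot\#\{v\sim u:\theta_v\ge\log Z\}-d_u}{d}.$$
The count is $\mathrm{Bin}(d_u,1/Z)$ and is independent of $\theta_u$. Since $w_u^{-1/2}$ is $\mathcal F_{\tau_u}$-measurable and at most $e^{\theta_u/2}$, Jensen's inequality gives
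$$\mathbb E[w_u^{-1/2}|\eta_u'|^p]\le2\,\mathbb E|Y_u|^p\qquad(p=2,4).$$
If $d_u\le2d$, use $\mathbb EY_u^4\le(3d_u^2Z^2+d_uZ^3)/d^4\le14/d$. If $d_u>2d$, use $\mathbb EY_u^2\le d_uZ/d^2\le2(\eta_u^0)^2$. Summing over $u$ proves the claim. ∎

### A.2 Random Searches Rarely Jump (Theorem 3.1)

For $\gamma\in\{1,3/2\}$, define
$$X_\gamma=d\,\mathbb E\sum_u(1-r_u)w_u^\gamma,\qquad \mathrm{err}_u^\gamma=B_u^\gamma\min\{\eta_u,1\}-\eta_u\,d\,w_u^\gamma\,\frac{1+\gamma r_u}{1+\gamma}.$$
Our goal is $X_1=O(n\Lambda)$.

**Lemma A.3 (Weight Comparison).** *For $\gamma\in\{1,3/2\}$,*
$$\mathbb E\sum_uB_u^\gamma\le\frac{nd-X_\gamma}{1+\gamma}+\frac{nd}{Z^2}+3n+\mathbb E\sum_u\mathrm{err}_u^\gamma.$$

*Proof.* If $k_u\ge1$, let $u^+$ be the next vertex and put $\varphi_u=\mathbb E[w_{u^+}^\gamma\mid\mathcal F_{\tau_u}]$. Otherwise put $\varphi_u=0$.

Suppose $k_u\ge1$. During a wait of length $T$, a weight is multiplied by at least $e^{-T}$. Therefore
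$$\varphi_u\ge\frac{k_u}{k_u+\gamma}\cdot\frac1{k_u}\sum_{v\in F(u)}w_{uv}^\gamma.$$
The sequences $w_{uv}^\gamma$ and $1/w_{uv}$ are oppositely ordered, so Chebyshev's sum inequality gives $B_u^\gamma\le(A_u/k_u)\sum_vw_{uv}^\gamma$. It follows that
$$M_u\varphi_u\ge B_u^\gamma\,\frac{k_u}{k_u+\gamma}\ge(B_u^\gamma-\gamma)_+.$$
Now $d/M_u=1/(1+\eta_u)\ge1-\min\{\eta_u,1\}$, and the last quantity lies in $[0,2]$. Hence
$$B_u^\gamma\le d\varphi_u+B_u^\gamma\min\{\eta_u,1\}+3.\tag{6}$$
This also holds when $k_u=0$.

The vertices $u^+$ are exactly those that ring. Each has either $r_v=1$, or $\theta_v\ge\log Z$ and $w_v=1/Z$. The expected number of the second kind is at most $n/Z$. By (2),
$$d\,\mathbb E\sum_u\varphi_u\le d\,\mathbb E\sum_vr_vw_v^\gamma+\frac{nd}{Z^2}=\frac{nd-X_\gamma}{1+\gamma}+\frac{nd}{Z^2}.$$
Sum (6) over $u$. The second term of $\sum_u\mathrm{err}_u^\gamma$ has mean zero by (2), which finishes the proof. ∎

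We next measure how far the weights of adjacent vertices differ. Abbreviate $x=w_u^{1/2}$ and $y=w_{uv}^{1/2}$, and define
$$e_{uv}=y-\frac{3x}2+\frac{x^3}{2y^2}=\frac{(y-x)^2(2y+x)}{2y^2}\ge0,$$
$$D_u=\sum_{v\in F(u)}e_{uv}+\frac{R_u+d(1-r_u)}2\,x^3,\qquad \mathcal D=\mathbb E\sum_uD_u.$$

**Lemma A.4 (Energy Inequality).**
$$\mathcal D\le\frac{2nd}{Z^2}+6n+\mathbb E\sum_u\big[2\,\mathrm{err}_u^{3/2}+d(1-r_u)|\eta_u|x^3\big].$$

*Proof.* Expanding the definition gives
$$D_u=B_u^{3/2}-\tfrac32k_ux+\tfrac12M_ux^3+\tfrac12d(1-r_u)x^3.$$
By (3), $\mathbb E\sum_u\frac32k_ux\ge nd-\mathbb E\sum_uB_u^{3/2}$. By (2), $\mathbb E\sum_uM_ux^3(1+\frac32r_u)=nd$, which rearranges to
$$\mathbb E\sum_uM_ux^3=\tfrac25nd+\tfrac35X_{3/2}+\tfrac35\,\mathbb E\sum_ud(1-r_u)\eta_ux^3.$$
Consequently,
$$\mathcal D\le2\,\mathbb E\sum_uB_u^{3/2}-\tfrac45(nd-X_{3/2})+\tfrac3{10}\,\mathbb E\sum_ud(1-r_u)\eta_ux^3.$$
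Apply Lemma A.3 with $\gamma=3/2$. The terms in $nd-X_{3/2}$ cancel. ∎

To bound the errors, set
$$\Gamma_u=\sum_{v\in F(u)}\frac{|y^2-x^2|}{y^2}+\big(R_u+d(1-r_u)\big)x^2.$$

**Lemma A.5 (Pointwise Bounds).** *For $\alpha\ge0$, $\varepsilon\in(0,1]$ and $\gamma\in\{1,3/2\}$,*
$$\alpha\Gamma_u\le3\varepsilon D_u+\varepsilon^{-3}(M_u+d)(\alpha^2x+\alpha^4/x),\tag{7}$$
$$|\mathrm{err}_u^\gamma|+d(1-r_u)|\eta_u|x^3\le8\varepsilon D_u+O(\varepsilon^{-3})\,d\big(\eta_u^2x+\psi(\eta_u)/x\big).\tag{8}$$

*Proof.* Two uses of AM–GM, with $x+y\le2x+|y-x|$ in between, give
$$\begin{aligned}\alpha|y^2-x^2|&\le\varepsilon(y-x)^2(x+y)+\frac{\alpha^2x}{2\varepsilon}+\frac{\alpha^2|y-x|}{4\varepsilon}\\&\le\frac{5\varepsilon}4(y-x)^2(x+y)+\frac{\alpha^2x}{2\varepsilon}+\frac{\alpha^4}{16\varepsilon^3x}.\end{aligned}$$
Use $(y-x)^2(x+y)\le2y^2e_{uv}$, divide by $y^2$, and sum over $v$, noting that $\sum_vy^{-2}=A_u$. For the remaining part of $\Gamma_u$, use $\alpha x^2\le\varepsilon x^3+\alpha^2x/\varepsilon$. This proves (7).

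Since $A_u+R_u=d(1+\eta_u)$,
$$B_u^\gamma-dw_u^\gamma\frac{1+\gamma r_u}{1+\gamma}=\sum_{v\in F(u)}\frac{y^{2\gamma}-x^{2\gamma}}{y^2}-R_uw_u^\gamma+\frac{\gamma\,d(1-r_u)}{1+\gamma}w_u^\gamma+d\eta_uw_u^\gamma.$$
As $|y^3-x^3|\le\frac32|y^2-x^2|$ on $[0,1]$, the absolute value of this expression is at most $\frac32\Gamma_u+d|\eta_u|x^2$.

If $|\eta_u|\le1$, the left side of (8) is therefore at most $\frac52|\eta_u|\Gamma_u+d\eta_u^2x$. Apply (7) with $\alpha=|\eta_u|$ and $M_u\le2d$. Otherwise $\eta_u>1$, and the left side of (8) is at most $M_u+2d\eta_u\le4d\psi(\eta_u)$. ∎

**Lemma A.6 (Self-Bounding Noise).** *The quantity $I=d\,\mathbb E\sum_u\eta_u^2x$ satisfies $I\le16n\Lambda+4c^2\mathcal D$.*

*Proof.* If $y>2x$, then $e_{uv}\ge y/4$. If $y\le2x$, then $y\le8x^3/y^2$. Hence $B_u^{3/2}\le4D_u+8M_ux^3$. Sum (4) over $v$, and use $w_u^{-2}\le Z^2$ and (5):
$$I\le\frac{n\sigma^2}d+\frac1d\,\mathbb E\sum_uw_u^{-2}B_u^{3/2}\le\frac{n\sigma^2}d+\frac{4Z^2}d\mathcal D+16n.\qquad∎$$

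*Proof of Theorem 3.1.* Insert (8) with $\varepsilon=1/64$ into Lemma A.4, and apply Lemmas A.2 and A.6. For an absolute constant $C$ independent of $c$,
$$\mathcal D\le Cn\Lambda/c^2+\big(\tfrac14+Cc^2\big)\mathcal D.$$
Fix $c$ so that $Cc^2\le1/4$. Since $\mathcal D$ is finite, we obtain
$$\mathcal D=O(n\Lambda),\qquad I=O(n\Lambda),\qquad \mathbb E\sum_u|\mathrm{err}_u^1|=O(n\Lambda).\tag{9}$$
Now take $\gamma=1$ in Lemma A.3. Its left side is $\sum_uk_u=nd/2$, so $X_1=O(n\Lambda)$. Every weight is at least $1/Z$, and therefore
$$\mathbb EJ\le\mathbb E\sum_u(1-r_u)\le ZX_1/d=O(n\rho).\qquad∎\tag{10}$$

### A.3 Forward Degrees and Coverage (Theorem 4.1, Corollary 4.2)

*Proof of Theorem 4.1.* Apply (7) with $\alpha=\rho<1$ and $\varepsilon=1$. By (5) and (9),
$$\rho\,\mathbb E\sum_u\Gamma_u\le3\mathcal D+8nd\rho^2=O(nd\rho^2).$$
Also $\rho|\eta_u|x^2\le\rho^2+\eta_u^2x$, so (9) gives $d\,\mathbb E\sum_u|\eta_u|x^2=O(nd\rho)$. Since $|k_u-dw_u|\le\Gamma_u+d|\eta_u|x^2$, we conclude that
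$$\mathbb E\sum_u\big(\Gamma_u+|k_u-dw_u|\big)=O(nd\rho).\tag{11}$$
Take $\xi_u=e^{-\theta_u}$. Then $w_u=\xi_u$ unless $u$ is exceptional, so (10) and (11) prove the first claim.

For an edge $e$, let $u$ be the endpoint visited first and $v$ the other. Then $p_e=\mathbb E[1/k_u]$. Stopping the sum of the two martingales $N^{-1}$ at the first of the two visits gives $\mathbb E[1/w_{uv}]\le2$. Thus
$$\sum_e\Big(p_e-\frac2d\Big)_+\le\mathbb E\sum_uT_u,\qquad T_u=\sum_{v\in F(u)}\Big(\frac1{k_u}-\frac1{dy^2}\Big)_+.$$
Clearly $T_u\le1$. Adding and subtracting $1/(dx^2)$ in each term also gives
$$T_u\le\frac{|k_u-dw_u|+\Gamma_u}{dw_u}.$$
Use the first bound when $w_u<\sqrt\rho$, which has probability at most $\sqrt\rho$ because $w_u\ge\xi_u$. Use the second bound and (11) otherwise. This gives $\mathbb E\sum_uT_u=O(n\sqrt\rho)$. Finally,
$$\sum_e(2/d-p_e)=1+\mathbb EJ=O(n\rho),$$
and the second claim follows. ∎

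*Proof of Corollary 4.2.* The expected fraction of untraversed edges is the average of $(1-p_e)^m$. The map $p\mapsto(1-p)^m$ is $m$-Lipschitz on $[0,1]$, and the average of $|p_e-2/d|$ is $O(\sqrt\rho/d)$. This proves the first claim. For any distribution on spanning trees, the average inclusion probability is $(n-1)/|E|\le2/d$, and Jensen's inequality proves the second. ∎

### A.4 The Exponent One Half Is Sharp (Theorem 3.2)

**The block.** Let $q=\lceil c_0d/\sqrt{\log d}\rceil$ and $\beta=q/d$, where $c_0$ is a small constant. Start from $K_{d,d}$ with sides $\mathcal L,\mathcal R$. Partition the sides into *classes* $\mathcal L_0,\mathcal L_1,\mathcal L_2$ and $\mathcal R_0,\mathcal R_1,\mathcal R_2$. The four classes with nonzero index have size $q$ and are called *ports*.

Delete all edges between $\mathcal L_i$ and $\mathcal R_i$ for $i=1,2$. Add all edges between $\mathcal L_1$ and $\mathcal L_2$, and all edges between $\mathcal R_1$ and $\mathcal R_2$. The resulting graph $H$ is $d$-regular. For a port $P$, let $P^-$ be the port to which it lost its edges and $P^+$ the port to which it gained edges.

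**Lemma A.7 (One Block).** *There are absolute constants $c_0,c_1>0$ such that, for large $d$ and any root, a greedy search of $H$ has at least $\beta\sqrt d/15$ vertices of forward degree zero with probability at least $c_1$.*

*Proof.* We choose a large constant $K$, then $c_0$, then $d$. Implicit constants do not depend on $K$ or $c_0$. Use the clocks of A.1. Put $g=e^{t/2}$, let $t^*$ be the time at which $g=100\sqrt d$, and define
$$\delta(t)=K^2\Big(\frac{g^{3/4}}{\sqrt q}+\frac{\beta g}{\sqrt d}\Big).$$
Then $t^*=O(\log d)$. On $[0,t^*]$ we have $g/q\le g^{3/4}/\sqrt q$, and $\delta\to0$ uniformly as $d\to\infty$.

For a class or side $C$, let $n_C(t)$ count its unvisited vertices, and let $t_C(t)$ be the time the search has spent in it. All unvisited vertices of a class share a clock value $h_C$. We have $h_{\mathcal L_0}=t_{\mathcal R}$ and $h_{\mathcal R_0}=t_{\mathcal L}$. For a port $P$, the clock $h_P$ equals that of the non-port class on its side plus $t_{P^+}-t_{P^-}$.

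Let $\tau$ be the infimum of the times at which one of the following conditions fails, or $t^*$ if that is smaller:
$$\Big|\frac{g\,n_C}{|C|}-1\Big|\le\delta,\qquad|h_C-t/2|\le1,\qquad|t_P-\beta t/2|\le\beta.\tag{12}$$
Here $C$ ranges over classes and $P$ over ports. Counts change by one at a time, so (12) holds on $[0,\tau]$ with $2\delta$ in place of $\delta$. On this interval the current vertex has $k(t)=(d/g)(1+O(\delta))>0$ unvisited neighbors, and there is no jump.

For $t\le\tau$, integration by parts and the last condition in (12) give
$$\int_0^tf\,\mathrm dt_P=O(\beta)\Big(f(t)+\int_0^tf\Big)\qquad\text{for }f\in\{g,\ 1/g,\ \delta,\ \delta/g\}.\tag{13}$$

*Step 1: a good event.* Let $E_P(t)$ count the steps that leave a vertex of $P$. Let $S(t)$ be the number of steps within $\mathcal R$ minus the number within $\mathcal L$. Define the following martingales, stopped at $\tau$:
$$W_P=\frac1d\int g\,(\mathrm dE_P-k\,\mathrm dt_P),\qquad Y=S-U,\qquad U=\sum_P\pm\int n_{P^+}\,\mathrm dt_P.$$
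The sign is positive for ports in $\mathcal R$ and negative for ports in $\mathcal L$. By (13), their predictable variations satisfy
$$\langle W_P\rangle_t=O(\beta g/d),\qquad\langle Y\rangle_t=\sum_P\int_0^{t\wedge\tau}n_{P^+}\,\mathrm dt_P=O(\beta^2d).$$
Let $\mathcal G$ be the event that, for all classes, ports, $h\ge0$ and $t\le\tau$,
$$\big|\#\{v\in C:\theta_v>h\}-|C|e^{-h}\big|\le K\sqrt{|C|}\,e^{-h/4},$$
$$|W_P|\le K\sqrt{\beta/d}\;g^{3/4},\qquad|Y|\le K\beta\sqrt d.$$
The process $e^h\#\{v\in C:\theta_v>h\}$ is a martingale in $h$ with variance at most $|C|e^h$. Apply Doob's $L^2$ inequality to it and to $W_P$ on successive unit intervals. The failure probabilities form convergent geometric series. Applying the inequality once more to $Y$ gives $\Pr(\mathcal G^c)=O(K^{-2})$. Steps 2–4 take place on $\mathcal G$, with $t\le\tau$.

*Step 2: time spent in ports.* Since $E_P=q-n_P+O(1)$, integration by parts gives
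$$\frac1d\int_0^tg\,\mathrm dE_P=\frac1d\Big(q-gn_P(t)+\frac12\int_0^tgn_P+O(g)\Big)=\frac{\beta t}2+O(\beta\delta).$$
By (13), the left side also equals $W_P+t_P+O(\beta\delta)$. As $|W_P|\le\beta\delta$, we obtain
$$t_P=\beta t/2+O(\beta\delta).\tag{14}$$

*Step 3: the drift.* Substitute $n_{P^+}=(q/g)(1+O(\delta))$ into $U$, using (13) for the error. Integrate the main terms by parts using (14). Their common part $(q\beta/2)\int_0^tg^{-1}$ cancels among the four ports, leaving
$$|U|=O(q\beta)\Big(\frac{\delta(t)}{g(t)}+\int_0^t\frac\delta g\Big)=O(K^2)\,\beta\sqrt d\,\big(\sqrt\beta+\beta^2\log d\big).$$
Given $K$, choose $c_0$ small and $d$ large so that $|U|\le\beta\sqrt d/100$.

The imbalance $\Delta=n_{\mathcal L}-n_{\mathcal R}$ differs from $S$ by at most one, because steps between the sides alternate in direction. Hence
$$|\Delta-Y|\le\beta\sqrt d/100+1,\qquad|\Delta|=O(K\beta\sqrt d).\tag{15}$$

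*Step 4: the conditions persist.* Put $b=t_{\mathcal R}-t/2=t/2-t_{\mathcal L}$, so $|b|\le1$. By (14), $h_C=t/2\pm b+O(\beta\delta)$, with the plus sign for classes in $\mathcal L$. Apart from the root, $n_C$ counts the thresholds in $C$ that exceed $h_C$. Thus $\mathcal G$ gives
$$g\,n_C/|C|=e^{\mp b}+O(\beta\delta+\delta/K).$$
Summing over the classes on each side yields
$$g\Delta/d=e^{-b}-e^b+O(\beta\delta+\delta/K).$$
By (15), the left side is $O(\delta/K)$, so $b=O(\beta\delta+\delta/K)$. For $K$ and $d$ large, these estimates and (14) show that (12) holds at $\tau$ with all right sides halved. By right-continuity, $\tau=t^*$ on $\mathcal G$.

*Step 5: the imbalance is large.* The martingale $Y$ has jumps $\pm1$ and $\langle Y\rangle=O(\beta^2d)$. Its exponential supermartingale gives $\mathbb E\exp(\lambda Y_\tau)\le\exp(O(\lambda^2\beta^2d))$ for $|\lambda|\le1$. Taking $\lambda=\pm1/(\beta\sqrt d)$ shows that $\mathbb EY_\tau^4=O(\beta^4d^2)$.

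On $\mathcal G$, the conditions (12) give $t_P(4)\ge\beta$ and $n_{P^+}\ge q/(2e^2)$ on $[0,4]$. Provided $\Pr(\mathcal G)\ge1/2$, it follows that
$$\mathbb EY_\tau^2=\mathbb E\langle Y\rangle_\tau\ge\beta^2d/(4e^2).$$
The Paley–Zygmund inequality now gives $\Pr(|Y_\tau|\ge\beta\sqrt d/8)\ge2c_1$, for an absolute $c_1\in(0,1/2)$ independent of $K$. Choose $K$ so that $\Pr(\mathcal G^c)\le c_1$. By (15), with probability at least $c_1$, the event $\mathcal G$ holds and $|\Delta(t^*)|\ge\beta\sqrt d/10$.

On this event, suppose $\Delta(t^*)>0$; the other case is symmetric. By (12), the two ports in $\mathcal L$ contain at most $3\beta\sqrt d/100$ unvisited vertices at time $t^*$. Hence
$$n_{\mathcal L_0}(t^*)-n_{\mathcal R}(t^*)\ge\beta\sqrt d/15.$$
All neighbors of $\mathcal L_0$ lie in $\mathcal R$. Each remaining vertex of $\mathcal L_0$ with positive forward degree is therefore followed by its own remaining vertex of $\mathcal R$. At least $\beta\sqrt d/15$ of them must have forward degree zero. ∎

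*Proof of Theorem 3.2.* Let $N=n/(2d)$ and take $N$ copies of $H$. In copy $i$, choose $a_i\in\mathcal L_0$ and $b_i\in\mathcal R_0$. Replace the edge $a_ib_i$ by $b_ia_{i+1}$, with indices taken cyclically. The resulting graph $G$ is $d$-regular.

Each copy has a Hamiltonian path from $a_i$ to $b_i$. To construct one, alternate between the sides, placing the port vertices of $\mathcal L$ early and those of $\mathcal R$ late, so that no two port vertices are consecutive. These paths join into a Hamiltonian cycle of $G$.

If $N=1$, then $G=H$ and Lemma A.7 suffices. Otherwise consider a copy that does not contain the root. The DFS first enters it at $a_i$ or $b_i$, say at $a_i$. The search can leave only through $b_i$ before it has finished the copy, and it can then return only by backtracking. The order induced on the copy is thus a random DFS of $H-a_ib_i$ rooted at $a_i$.

Since $H-a_i$ is connected, this order has the law of a random DFS of $H$ from $a_i$, conditioned on its first step avoiding $b_i$. The conditioning event has probability $1-1/d$. By Lemma A.7, with probability at least $c_1-1/d$, the copy contains at least $\beta\sqrt d/15-1$ vertices other than $b_i$ whose forward degree in $G$ is zero. Summing over the copies gives
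$$\mathbb EJ\ge(N-1)\Big(c_1-\frac1d\Big)\Big(\frac{\beta\sqrt d}{15}-1\Big)-1=\Omega\Big(\frac n{\sqrt{d\log d}}\Big).\qquad∎$$
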